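# Freeze-4/3: Bounding the Paradoxes of Parameter Freezing in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially Private Federated Learning (DPFL) with a pre-trained model must choose between head-tuning (HT), full-tuning (FT), and mixtures of the two. The choice is usually framed by two premises: FT learns more, and freezing parameters lets in less noise. We ask whether these premises are true. Both are false, and both hold up to the same sharp factor, $4/3$. For every $L$-smooth convex loss and step size $\eta\le 1/(2L)$, no freezing schedule achieves more than $4/3$ of the noise-free loss decrease of FT. For quadratic losses, under Laplace or Gaussian noise, no schedule has a noise covariance exceeding $4/3$ times that of FT. The variance bound extends to non-convex losses in the Langevin model started at equilibrium. All three bounds are attained in the limit by alternating HT and FT on least-squares problems. For HT alone, or HT followed by FT, the sharp noise factor drops to $1.2984\ldots$

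## 1. Introduction

DPFL protects clients by perturbing their gradients, and fine-tuning a pre-trained model is a common way to limit the resulting loss of accuracy. Jin et al. [1] compare HT, FT, and unified-tuning (UT), which runs HT and then FT. Their bound charges each HT round a learning penalty and each FT round a noise penalty, and their framework selects a strategy by comparing the two. This accounting presumes that freezing can only slow learning and can only reduce noise. In a single round, it does shorten the step and remove noise. Over many rounds, it also changes the trajectory along which gradients are collected and old noise is damped.

Ke et al. [2] use Langevin diffusion to show that tuning the head first reduces feature distortion in two-layer networks. Zhang and Xie [3] give a one-step criterion for restricting private updates to fewer coordinates, and a stationarity bound that scales with the number of active coordinates. Neither compares an arbitrary schedule with FT on the same instance. The closest question comes from Markov chains. Peres and Winkler [4] proved that censoring updates cannot speed up a monotone spin system started from an extreme state, and Holroyd [5] gave counterexamples without monotonicity. For products of projections, the quantum union bound [6, 7] controls the total loss of norm by a sum of one-step losses. That sum grows linearly with time, whereas the progress and the noise of FT saturate, so it gives no comparison with FT.

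We determine exactly how far the two premises can fail. The outcome resembles Braess's paradox, in which closing roads improves traffic, but by at most $4/3$ when latencies are affine [8]. To our knowledge, the comparisons below and their constants are new.

We make three contributions. *First*, we prove that FT obtains at least $3/4$ of the progress of any schedule on any smooth convex loss, even if the schedule is adaptive (Theorem 1). *Second*, we show that reversing a schedule exchanges learning with noise, and we bound the noise of every schedule by that of FT (Theorems 2 and 3). A by-product is an approximate censoring inequality that needs no monotonicity. *Third*, we construct instances showing that the constants are optimal (Theorem 4 and Proposition 1).

## 2. Preliminaries

### 2.1 Differential Privacy Noise

There are $N$ clients. Client $i$ holds $d_i$ of the $d$ records and has privacy budget $(\epsilon_i,\delta_i)$. The global loss is $F=\sum_i (d_i/d)F_i$, and $\theta\in\mathbb R^{p+n}$ has $p$ backbone coordinates followed by $n$ head coordinates.

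Under both mechanisms of [1], the aggregated noise vectors $w_t$ are independent and centered, with covariance $\sigma^2I$. For example, the Laplace mechanism with $\ell_1$ gradient bound $\xi_1$ has $\sigma^2=8T^2\xi_1^2d^{-2}\sum_i\epsilon_i^{-2}$. The per-coordinate variance $\sigma^2$ is the same in HT and FT rounds. We use no other property of the noise. Gradients are full-batch, and clipping is not modeled.

### 2.2 DPFL with Freezing Schedules

**Definition 1. Schedule.** A *mask* is a symmetric matrix $P$ with $0\preceq P\preceq I$. A *schedule* $S=(P_0,\dots,P_{T-1})$ is a sequence of masks, and it generates
$$\theta_{t+1}=\theta_t-\eta P_t\big(\nabla F(\theta_t)+w_t\big).$$
Its reversal is $S^{\rm rev}=(P_{T-1},\dots,P_0)$.

An FT round has $P_t=I$, and an HT round has $P_t=0_p\oplus I_n$. UT consists of $T_1$ HT rounds followed by $T-T_1$ FT rounds. General masks also cover gradual unfreezing, layer-wise learning-rate decay, and subspace training.

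**Definition 2. Progress and Noise.** The *progress* $D(S)$ is $F(\theta_0)-F(\theta_T)$ in the run with $w_t=0$. The *noise covariance* $\Sigma(S)$ is $\operatorname{Cov}(\theta_T)$ in the noisy run.

Schedules are always compared at the same $\theta_0$, $\eta$, $T$ and $\sigma$. The two premises then read $D(S)\le D(\mathrm{FT})$ and $\Sigma(S)\preceq\Sigma(\mathrm{FT})$.

## 3. The 4/3 Comparison Framework

### 3.1 Overview

Every mask satisfies $P^2\preceq P$. Hence a masked gradient $b=Pg$ obeys
$$\langle g,b\rangle\ge\|b\|^2. \tag{1}$$
In words, a schedule must pay for movement with loss decrease. We use this to bound how far a schedule travels, and then show that FT recovers most of what can be gained within that distance. Throughout, let
$$\rho=\max_{y>0}\,(1-e^{-y})(1+1/y)=1.2984\ldots$$

### 3.2 Theoretical Analysis

#### Learning

**Assumption 1.** $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $\eta\le 1/(2L)$.

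This is the step-size range of [1], with its endpoint included. Replacing $F$ by $\eta F$, we may take $\eta=1$ and $L=1/2$. The standard inequality for smooth convex functions [9, Theorem 2.1.5] then reads
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\|\nabla F(x)-\nabla F(y)\|^2. \tag{2}$$

**Lemma 1. Displacement of a Schedule.** *In this normalization, consider a noise-free run with $g_t=\nabla F(\theta_t)$ and $B=\theta_0-\theta_T$. Then*
$$\|B\|^2\le T\,D(S)+\langle g_0-g_T,B\rangle .$$

*Proof.* Put $b_t=P_tg_t$, $q_t=g_t-g_{t+1}$ and $r_t=b_t-B/T$, so that $\sum_t r_t=0$. By (2) and (1),
$$F(\theta_t)-F(\theta_{t+1})\ge\|b_t\|^2-\langle q_t,b_t\rangle+\|q_t\|^2\ge\|b_t\|^2-\tfrac14\|r_t\|^2-\langle q_t,B\rangle/T .$$
Sum over $t$ and use $\sum_t\|b_t\|^2=\|B\|^2/T+\sum_t\|r_t\|^2$. ∎

**Theorem 1.** *Under Assumption 1, every schedule satisfies*
$$D(S)\le\tfrac43\,D(\mathrm{FT}).$$
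*The masks may depend on $F$ and on the iterates.*

The treatment of the FT iterates below adapts the tight analyses of gradient descent in [10, 11]. Here the comparison point is not a minimizer, and its gradient must be tracked.

*Proof.* Let $z=\theta_T$ be the endpoint of $S$, and let $g=\nabla F(z)$. Let $y_t$ be the FT iterates, and set
$$h_t=\nabla F(y_t),\qquad a_t=\|h_t\|,\qquad e_t=F(y_t)-F(z),\qquad \Delta_t=e_t-e_{t+1}.$$
Write $D^*=D(\mathrm{FT})=\sum_{t<T}\Delta_t$. Since $D(S)=D^*+e_T$, we must show that $3e_T\le D^*$.

*Step 1: one FT round.* Adding (2) in both directions gives $\langle h_t-h_{t+1},h_t\rangle\ge2\|h_t-h_{t+1}\|^2$, so $a_{t+1}\le a_t$. Also, (2) gives $\Delta_t\ge a_t^2-\langle h_t,h_{t+1}\rangle+a_{t+1}^2$. Therefore
$$a_t^2\le\tfrac43\Delta_t,\qquad a_T^2\le\Delta_t\qquad(t<T). \tag{3}$$

*Step 2: telescoping.* Let $X_t=\langle h_t,y_t-z\rangle$ and $U=\sum_{t<T}h_t+Th_T$. Expand $\|y_{t+1}-z\|^2$ for each $t<T$, and expand $\|y_T-z-Th_T\|^2=\|B-U\|^2$. Adding the results yields
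$$2\sum_{t<T}X_t+2TX_T=\|B\|^2-\|B-U\|^2+\sum_{t<T}a_t^2+T^2a_T^2 .$$
Lemma 1 says that $\|B\|^2\le TD(S)+X_0-\langle g,B\rangle$. Completing a square gives $-\langle g,B\rangle-\|B-U\|^2\le-\langle g,U\rangle+\frac14\|g\|^2$. With $Y_t=2X_t+\langle g,h_t\rangle$, we obtain
$$\Big(X_0+\langle g,h_0\rangle-\tfrac14\|g\|^2\Big)+\sum_{t=1}^{T-1}Y_t+TY_T\le TD(S)+\sum_{t<T}a_t^2+T^2a_T^2. \tag{4}$$

*Step 3: eliminating $g$.* By (2), $X_t\ge e_t+\|h_t-g\|^2$. Minimizing over $g$ shows that the first bracket in (4) is at least $e_0+\frac23a_0^2$, and that $Y_t\ge2e_t+\frac78a_t^2$. Substitute $e_t=e_T+\sum_{j\ge t}\Delta_j$ and $T^2-\frac78T=\sum_{j<T}(2j+\frac18)$ to get
$$(4T-1)e_T+\sum_{j<T}(2j+1)\Delta_j\le TD(S)+\tfrac13a_0^2+\tfrac18\sum_{j=1}^{T-1}a_j^2+\sum_{j<T}\big(2j+\tfrac18\big)a_T^2 .$$
By (3), the terms with index $j$ on the right total at most $(2j+\frac49+\frac18)\Delta_j\le(2j+\frac23)\Delta_j$. Hence
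$$(4T-1)e_T+\tfrac13D^*\le T(D^*+e_T).$$
This is $(3T-1)e_T\le(T-\frac13)D^*$, so $3e_T\le D^*$. ∎

#### Noise under the Laplace and Gaussian mechanisms

**Assumption 2.** $F$ is quadratic with Hessian $H$, and $\bar H=\eta H$ satisfies $0\preceq\bar H\preceq\ell I$ with $\ell<2$. The schedule is fixed in advance.

**Lemma 2. Reversal Exchanges Learning and Noise.** *Let Assumption 2 hold. Given $u$, define $g_0=u$, $b_t=P_tg_t$ and $g_{t+1}=g_t-\bar Hb_t$. Then*
$$u^\top\Sigma(S^{\rm rev})u=\eta^2\sigma^2\sum_{t<T}\|b_t\|^2 .$$
*If the masks are projections and $\nabla F(\theta_0)=u$, then $D(S)=\eta\sum_{t<T}b_t^\top(I-\bar H/2)b_t$.*

*Proof.* Under $S^{\rm rev}$, the noise of round $T-1-t$ reaches $\theta_T$ through the matrix $-\eta(I-P_0\bar H)\cdots(I-P_{t-1}\bar H)P_t$. Its transpose maps $u$ to $-\eta b_t$, which gives the first identity. For the second, $g_t$ is the gradient along the noise-free run of $S$. Expand $F$ along each step and use equality in (1). ∎

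In particular, $\Sigma(\mathrm{FT})=\eta^2\sigma^2G_T(\bar H)$, where $G_s(\lambda)=\sum_{t<s}(1-\lambda)^{2t}$.

**Lemma 3. Approximating $1/G_s$.** *Let $\varphi_s(\lambda)=[1+(s-1)(2\lambda-\lambda^2)]/s$. For $s\ge1$ and $\lambda\in[0,2]$, we have $1\le G_s(\lambda)\varphi_s(\lambda)\le\rho$.*

*Proof.* Put $q=(1-\lambda)^2$. Then $sG_s\varphi_s=\sum_{t<s}q^t+(s-1)(1-q^s)\ge s$. If $q\in\{0,1\}$, the product $G_s\varphi_s$ equals $1$. Otherwise write $q=e^{-y/s}$, so that
$$G_s\varphi_s=(1-e^{-y})\Big(1+\frac1{s(e^{y/s}-1)}\Big)\le(1-e^{-y})(1+1/y). \qquad∎$$

**Theorem 2.** *Under Assumption 2, every schedule satisfies*
$$\Sigma(S)\preceq\kappa\,\Sigma(\mathrm{FT}),\qquad\kappa=\max\Big\{\frac43,\ \frac2{2-\ell}\Big\}.$$
*In particular, $\kappa=4/3$ when $\ell\le1/2$. For HT and UT, $\kappa$ can be replaced by $\rho$ for every $\ell<2$.*

*Proof.* Apply Lemma 2 to the reversal of $S$, and put $V=\sum_t\|b_t\|^2$ and $B=\sum_tb_t$. By (1) and $g_t=u-\bar H\sum_{j<t}b_j$,
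$$V\le\sum_t\langle g_t,b_t\rangle=\langle u,B\rangle-\tfrac12B^\top\bar HB+\tfrac12\sum_tb_t^\top\bar Hb_t .$$
Multiply by $\kappa$ and subtract $(\kappa-1)V$. With $C=(\kappa-1)I-\frac\kappa2\bar H$, this gives
$$V\le\kappa\langle u,B\rangle-\tfrac\kappa2B^\top\bar HB-\sum_tb_t^\top Cb_t .$$
Since $\kappa\ge2/(2-\ell)$, we have $C\succeq0$, so the last sum is at least $B^\top CB/T$. Since $\kappa\ge4/3$, we have $\kappa-1\ge\kappa/4$. Therefore
$$V\le\kappa\langle u,B\rangle-\frac{\kappa}{4T}B^\top\big[I+2(T-1)\bar H\big]B\le\kappa T\,u^\top\big[I+2(T-1)\bar H\big]^{-1}u .$$
By Lemma 3, $T/(1+2(T-1)\lambda)\le1/\varphi_T(\lambda)\le G_T(\lambda)$. This proves the first claim.

Now consider UT with $s=T_1\ge1$, where $s=T$ is HT. Let the subscript $hh$ denote the head block. Since $(\bar H^2)_{hh}\succeq(\bar H_{hh})^2$, we have $\varphi_s(\bar H)_{hh}\preceq\varphi_s(\bar H_{hh})$. Every $X\succ0$ satisfies $0\oplus(X_{hh})^{-1}\preceq X^{-1}$. Using Lemma 3 twice,
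$$0\oplus G_s(\bar H_{hh})\preceq\rho\,\big(0\oplus\varphi_s(\bar H_{hh})^{-1}\big)\preceq\rho\,\varphi_s(\bar H)^{-1}\preceq\rho\,G_s(\bar H).$$
With $M=(I-\bar H)^{T-s}$, it follows that
$$\frac{\Sigma(\mathrm{UT})}{\eta^2\sigma^2}=G_{T-s}(\bar H)+M\big(0\oplus G_s(\bar H_{hh})\big)M\preceq\rho\big[G_{T-s}(\bar H)+M^2G_s(\bar H)\big]=\rho\,G_T(\bar H). \qquad∎$$

#### Noise under non-convex losses

We now pass to the Langevin model of private fine-tuning used in [2]. For nonnegative self-adjoint operators on a real Hilbert space, $A\preceq K$ means that $\operatorname{Dom}K^{1/2}\subseteq\operatorname{Dom}A^{1/2}$ and $\|A^{1/2}\phi\|\le\|K^{1/2}\phi\|$ on $\operatorname{Dom}K^{1/2}$.

**Lemma 4. Products of Dominated Semigroups.** *Let $0\preceq A_j\preceq K$, and let $W=e^{-s_kA_k}\cdots e^{-s_1A_1}$ with $s_j\ge0$ and $\sum_js_j=\tau$. Then for every $f$,*
$$\|f\|^2-\|Wf\|^2\le\tfrac43\big(\|f\|^2-\|e^{-\tau K}f\|^2\big).$$
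*If $W=e^{-sA}e^{-(\tau-s)K}$ with $0\preceq A\preceq K$, then $4/3$ can be replaced by $\rho$.*

The Cauchy–Schwarz step below is the continuous analogue of the one in [7]. The added ingredient is a splitting of $f$ by the resolvent of $K$.

*Proof.* Let $f_t$ be the path from $f$ to $Wf$, so that $\dot f_t=-A_{(t)}f_t$ for the currently active operator $A_{(t)}$. Put $z=f-Wf$ and
$$E=\|f\|^2-\|Wf\|^2=2\int_0^\tau\|A_{(t)}^{1/2}f_t\|^2dt .$$
Split $f=\phi+\psi$, where $\phi=(I+2\tau K)^{-1}f$ and $\psi=2\tau K\phi$. Then
$$2\langle\phi,z\rangle=2\int_0^\tau\langle A_{(t)}^{1/2}\phi,A_{(t)}^{1/2}f_t\rangle\,dt\le\sqrt{2\tau\|K^{1/2}\phi\|^2E}\le2\tau\|K^{1/2}\phi\|^2+E/4 .$$
Also, $E=2\langle f,z\rangle-\|z\|^2\le2\langle\phi,z\rangle+\|\psi\|^2$. With $r(x)=x/(1+x)$, these combine to give
$$\tfrac34E\le2\tau\|K^{1/2}\phi\|^2+\|\psi\|^2=\langle f,r(2\tau K)f\rangle .$$
The first claim follows from $r(x)\le1-e^{-x}$.

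For the second claim, $1-e^{-x}\le\rho\,r(x)$, and taking resolvents reverses the order of operators. Hence
$$I-e^{-2sA}\preceq\rho\,r(2sA)\preceq\rho\,r(2sK)\preceq\rho(I-e^{-2sK}).$$
Apply this to the vector $e^{-(\tau-s)K}f$, and add $\|f\|^2-\|e^{-(\tau-s)K}f\|^2$. ∎

**Theorem 3.** *Let $F\in C^2$ have bounded Hessian, and suppose that $\pi\propto e^{-2F/\varsigma^2}$ is a probability measure. Let $\mathcal B_t$ be a standard Brownian motion, and let*
$$d\theta_t=-P_t\nabla F(\theta_t)\,dt+\varsigma P_t\,d\mathcal B_t,\qquad\theta_0\sim\pi,$$
*where $P_t$ is a deterministic coordinate projection that changes finitely often. Then every prediction $f\in L^2(\pi)$ satisfies*
$$\mathbb E\operatorname{Var}_S\big(f(\theta_\tau)\mid\theta_0\big)\le\tfrac43\,\mathbb E\operatorname{Var}_{\rm FT}\big(f(\theta_\tau)\mid\theta_0\big).$$
*For HT and UT, $4/3$ can be replaced by $\rho$.*

*Proof.* For fixed $P$, the diffusion is reversible with respect to $\pi$. Its semigroup on $L^2(\pi)$ is $e^{-tA_P}$, where $A_P$ has Dirichlet form $\frac{\varsigma^2}2\int\|P\nabla f\|^2d\pi$. This is the standard description of Langevin diffusion [12], applied on each slice where the frozen coordinates are constant. Thus $A_P\preceq A_I$.

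The map $W:f\mapsto\mathbb E[f(\theta_\tau)\mid\theta_0=\cdot\,]$ is a product of these semigroups, with the last phase acting first on $f$. Since $\theta_\tau\sim\pi$, the expected conditional variance equals $\|f\|^2-\|Wf\|^2$. Now apply Lemma 4. ∎

Three consequences are worth recording.

1. The bounds do not depend on $p$, $n$, $N$, $T$, the condition number, or the privacy budget.
2. Taking traces in Theorem 2 bounds the parameter disturbance $\mathbb E\|\theta_T-\mathbb E\theta_T\|^2$ and the excess loss $\mathbb EF(\theta_T)-F(\mathbb E\theta_T)$ by the same factor.
3. Lemma 4 is a censoring inequality without monotonicity. Take a finite continuous-time Markov chain whose generator is a sum of $\pi$-reversible generators, such as Glauber dynamics for any spin system. Switch some of them off on finitely many fixed time intervals. Taking $f=d\mu_0/d\pi$ shows that, from every initial law $\mu_0$, the censored chain decreases the $\chi^2$-divergence to $\pi$ by at most $4/3$ times as much as the uncensored chain.

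## 4. Extremal Instances

In place of experiments, we give instances that attain the bounds.

### 4.1 Instance Setup

The main difficulty is that only two masks are available. We first solve an idealized problem in which rotations cost no time. We then build the rotations from very short bursts of HT and FT. The ideas of rotating by small projections, and of obtaining nested projections at separated time scales, come from work on divergent products of projections by Paszkiewicz, Kopecká and Müller; see [13].

**Lemma 5. Two Generators Suffice.** *For every $\gamma>0$ there are matrices $0\preceq A\preceq K$, a vector $x$, and a finite product $W$ of factors $e^{-sA}$ and $e^{-sK}$, whose durations $s$ sum to $1$, such that*
$$\|x\|^2-\|Wx\|^2>(\tfrac43-\gamma)\big(\|x\|^2-\|e^{-K}x\|^2\big)\quad\text{and}\quad\|e^{-K}x\|<\|x\|.$$

*Proof.* Fix $\lambda\in(0,1/3)$.

*Step 1: free rotations.* Work in $\mathbb Re\oplus Z$, where $e$ is a unit vector and $Z$ is a plane containing a unit vector $c$. Set
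$$v=\sqrt\lambda\,e+c/\sqrt\lambda,\qquad x=e/\sqrt\lambda+2c .$$
Run $k$ stages, each of duration $s=(1-2\lambda)/k$. Write the current vector as $\alpha e+y$ with $y\in Z$. In each stage, rotate $y$ so that $\langle v,\alpha e+y\rangle=2$, and then apply $e^{-svv^\top}$. This subtracts $2s_1v$ from the vector and lowers its squared norm by $8s_2$, where
$$s_2=\frac{1-e^{-2s\|v\|^2}}{2\|v\|^2}\le s_1=\frac{1-e^{-s\|v\|^2}}{\|v\|^2}\le s .$$
After $j\le k$ stages, $\alpha=\lambda^{-1/2}-2\sqrt\lambda\,js_1$, and so
$$\|y\|^2=4-8js_2+4js_1-4\lambda(js_1)^2\ge4-4js_1-4\lambda\ge4\lambda .$$
The next rotation requires $\langle c,y\rangle=\sqrt\lambda(1+2\lambda js_1)$. This value lies in $[0,2\sqrt\lambda]$, so the rotation exists. As $k\to\infty$, the total decrease $8ks_2$ tends to $8(1-2\lambda)$. Fix $k$ so that it exceeds $8(1-3\lambda)$.

Projecting $y$ successively onto $j$ equally spaced lines rotates it by a prescribed angle $\omega$ and multiplies it by $\cos^j(\omega/j)$, which tends to $1$. All factors are contractions, so approximation errors at most add. We obtain a finite product $W_0$ with
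$$\|x\|^2-\|W_0x\|^2>8(1-3\lambda). \tag{5}$$
Its factors are matrices $e^{-svv^\top}$, of total duration $1-2\lambda$, and projections onto planes $\operatorname{span}(e,z_i)$, where $z_1,\dots,z_m\in Z$ are unit vectors.

*Step 2: two nested families.* Adjoin new orthonormal directions $f_1,\dots,f_m$. For $\zeta>0$, put $u_i=z_i+\zeta f_i$ and
$$Q_i=\operatorname{span}(e,u_1,\dots,u_i)\quad(0\le i\le m),\qquad R_i=\operatorname{span}(e,Z,u_i,\dots,u_m)\quad(1\le i\le m+1).$$
We use the same letters for the orthogonal projections onto these spaces. Note that $R_1=I$, and that $R_{m+1}$ projects onto $\mathbb Re\oplus Z$. Replacing each factor $e^{-svv^\top}$ by $e^{-svv^\top}R_{m+1}$ does not change $W_0x$.

By linear independence, $Q_i\cap R_i=\operatorname{span}(e,u_i)$. By von Neumann's theorem on alternating projections, $(Q_iR_i)^j$ converges to the projection onto this plane as $j\to\infty$. As $\zeta\to0$, that projection converges to the one onto $\operatorname{span}(e,z_i)$. Choose $\zeta$ small and then $j$ large. Then (5) holds for a finite product of the matrices $Q_i$, $R_i$ and $e^{-svv^\top}R_{m+1}$.

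*Step 3: two generators.* For large $M$, define
$$A=vv^\top+\sum_{i=1}^{m+1}M^{2(m+2-i)}(I-R_i),\qquad K=\lambda(1+\lambda)ee^\top+\sum_{i=0}^{m}M^{2(m+2+i)}(I-Q_i).$$
Within each matrix, the summands commute. Hence, as $M\to\infty$, for $1\le i\le m$ and fixed $s>0$,
$$\exp\!\big(-M^{1-2(m+2-i)}A\big)\to R_i,\qquad\exp\!\big(-M^{1-2(m+2+i)}K\big)\to Q_i,\qquad e^{-sA}\to e^{-svv^\top}R_{m+1}.$$
The durations in the first two limits tend to zero. For large $M$, (5) therefore holds for a product of exponentials of $A$ and $K$ with total duration below $1$. A final factor $e^{-sK}$ brings the duration to $1$ and preserves (5). Call this product $W$.

We have $vv^\top\preceq\lambda(1+\lambda)ee^\top+2\lambda^{-2}cc^\top$, and both $cc^\top$ and $I-R_i$ are dominated by $I-Q_0$. So for large $M$,
$$A\preceq\lambda(1+\lambda)ee^\top+(2\lambda^{-2}+mM^{2m})(I-Q_0)\preceq K .$$
Finally, $Ke=\lambda(1+\lambda)e$, which gives
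$$0<\|x\|^2-\|e^{-K}x\|^2\le\frac{1-e^{-2\lambda(1+\lambda)}}{\lambda}+4\le6+2\lambda .$$
The ratio of the two decreases exceeds $8(1-3\lambda)/(6+2\lambda)$, which tends to $4/3$ as $\lambda\to0$. ∎

### 4.2 Sharpness Results

**Theorem 4.** *The constant $4/3$ in Theorems 1, 2 and 3 cannot be lowered, even for least-squares losses and schedules consisting only of HT and FT phases.*

*Proof.* Take $A,K,x,W$ from Lemma 5. Let $J=[(K-A)^{1/2}\ \ A^{1/2}]$, with the second block acting on the head. Give every client the loss $F(\theta)=\frac12\|J\theta+x\|^2$, and start at $\theta_0=0$. A noise-free HT round multiplies the residual $J\theta+x$ by $I-\eta A$. An FT round multiplies it by $I-\eta K$.

Set $\eta=1/T$. Let $S$ replace each factor of $W$ of duration $s$ by $\lfloor sT\rfloor$ rounds of the corresponding type, and fill the remaining $O(1)$ rounds with FT. As $T\to\infty$, we have $\eta L\to0$ and
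$$2D(S)\to\|x\|^2-\|Wx\|^2,\qquad2D(\mathrm{FT})\to\|x\|^2-\|e^{-K}x\|^2 .$$
This proves sharpness in Theorem 1.

For $u=J^\top x$, Lemma 2 gives $u^\top\Sigma(S^{\rm rev})u=(1+o(1))\eta\sigma^2D(S)$, and likewise for FT. This proves sharpness in Theorem 2.

In the Langevin model, run the phases of $W$ in reverse order and take $f(\theta)=\langle u,\theta\rangle$. By the Itô isometry, the conditional variance is $\varsigma^2\int_0^1\|P_tg_t\|^2dt$, where $g_0=u$, $\dot g_t=-HP_tg_t$, and $P_t$ follows the original order. This equals $\frac{\varsigma^2}2(\|x\|^2-\|Wx\|^2)$, whatever $\theta_0$ is, and the same formula holds for FT with $e^{-K}$ in place of $W$. Adding a small ridge penalty makes $\pi$ a probability measure and changes both variances continuously. ∎

The remaining instances need only two parameters.

**Proposition 1.** *Let $p=n=1$.*

*(a) HT alone attains $4/3$ in Theorem 1 in the limit.*

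*(b) HT alone attains $\rho$ in Theorem 2 in the limit.*

*(c) For every $\ell\in(0,2)$, schedules of rank-one projections give noise ratios with supremum at least $2/(2-\ell)$.*

*(d) Without convexity, $D(\mathrm{HT})/D(\mathrm{FT})$ is unbounded.*

*Proof.* Write $\theta=(x,y)$, with $y$ the head, and start at the origin. In (a)–(c), take $\eta=1$.

*(a) Effect of a steep wall.* Let $M^2=\sqrt T$ and $w=2(1+M^2)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,\max\{0,r/w\}\}$. The loss
$$F=-y+\psi(r),\qquad r=2T+w-y-Mx,$$
is convex and $\frac12$-smooth. Under HT, $y$ increases by $2$ per round and $r$ stays at least $w$, so $D(\mathrm{HT})=4T$.

Under FT, $r_{t+1}=r_t-1-(1+M^2)\psi'(r_t)$. Since $\psi'$ vanishes for $r\le0$, we get $\sum_t\psi'(r_t)\le r_0/(1+M^2)+1=O(\sqrt T)$. Hence $D(\mathrm{FT})\le y_T+r_0=3T+O(\sqrt T)$.

*(b) Effect of a stiff direction.* Let $y_*$ attain the maximum defining $\rho$. Let $H=T^{-1/2}vv^\top$, where $v$ is a unit vector with $v_h^2=y_*/(2\sqrt T)$. Put $G=G_T(H)$, and let $u$ be the head column of $G^{-1}$. The ratio of the HT and FT variances in direction $u$ is $G_T(H_{hh})\,(G^{-1})_{hh}$. As $T\to\infty$,
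$$G_T(H_{hh})\sim T\,\frac{1-e^{-y_*}}{y_*},\qquad(G^{-1})_{hh}=\frac{v_h^2}{G_T(T^{-1/2})}+\frac{1-v_h^2}T\sim\frac{1+y_*}T .$$
The product tends to $\rho$.

*(c) Effect of the step size.* Take $H=\operatorname{diag}(\lambda,\ell)$ with $\lambda$ small, and run the recursion of Lemma 2 from $u=(1,0)$. At $g=(g',g'')$, choose $b=(\lambda g',\beta)$, where $\beta$ is a root of largest modulus of
$$\beta^2-\beta g''=\lambda(1-\lambda)g'^2 .$$
Then $|\beta|\ge|g''|$ and $\langle g,b\rangle=\|b\|^2$. So $b$ is the projection of $g$ onto a line.

We have $g'_t=(1-\lambda^2)^t$ and $\sum_t(\lambda g'_t)^2\le1$. The quantity $\frac12g^\top H^{-1}g$ starts at $1/(2\lambda)$ and drops by $b^\top(I-H/2)b$ in each round. Thus $\sum_t\beta_t^2<\infty$, so $g_t\to0$, and
$$(1-\ell/2)\sum_{t\ge0}\beta_t^2\ge\frac1{2\lambda}-1 .$$
The corresponding sum $\sum_t\|b_t\|^2$ for FT is $1/(\lambda(2-\lambda))$. Apply Lemma 2, and let $T\to\infty$ and then $\lambda\to0$.

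*(d) Effect of non-convexity.* Let $F=-x-y+\chi$, where $\chi$ is a smooth radial bump supported in the unit disc around $(2,2)$. Make the bump tall enough that $F$ has a critical point on the diagonal, and fix $\eta\le1/(2L)$. By symmetry, FT stays on the diagonal. Each step covers at most half the distance to the first critical point, so $D(\mathrm{FT})$ is bounded in $T$. HT never meets the bump, so $D(\mathrm{HT})=\eta T$. ∎

**Takeaways.** (1) Freezing can learn more than FT with no noise at all, but on convex losses it gains at most one third. (2) Freezing can make a prediction noisier. The worst factor is $\rho$ for the strategies of [1], and $4/3$ with repeated switching. (3) Over all masks, the constant $\kappa$ of Theorem 2 is optimal at every stable step size. It leaves $4/3$ exactly at $\eta=1/(2L)$, the step-size limit adopted in [1].

## 5. Conclusion and Future Work

The learning and noise premises behind strategy selection in DPFL both fail, and both fail by the same sharp factor of $4/3$. On quadratic losses with small steps, the two failures are time reversals of each other. The extremal instances are worst cases, and we do not claim that they are typical of neural networks.

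Several questions remain open. Our non-convex noise bound requires an equilibrium start, and none of our bounds covers clipping or minibatch sampling. Sharpness in Theorem 2 concerns the worst direction, so the best constant for the total excess loss may be smaller. For $\ell>1/2$, we do not know the best noise constant when only HT and FT rounds are allowed.
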